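\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[square,semicolon]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ind}{\mathbb I}
\newcommand{\So}{\mathcal S^\star}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cU}{\mathcal U}
\newcommand{\Xb}{\overline X}
\newcommand{\Pb}{\overline\Phi}
\newcommand{\Err}{\mathsf{Err}}

\title{The Exact Error Exponent of\\ Top-Two Pareto Front Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

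\begin{document}
\maketitle

\begin{abstract}
An anytime method for finding Pareto optimal solutions needs a guarantee at whichever time it is stopped. In this work, we determine the rate at which Top-Two Pareto Front Thompson Sampling (TTPFTS) identifies the Pareto set of a bandit with $K$ arms and $d$ objectives. Saerens et al.\ bounded its error probability by $O(T^{-\beta})$, with an exponent $\beta\le 1/(32(K-1))$ that vanishes with the smallest gap. Under the same assumptions, we prove a bound $\widetilde O(T^{-1/k})$ that holds at every time $T$, where $k\le\min\{d,\lfloor (K-1)/2\rfloor\}$. For independent objectives the bound is $\widetilde O(1/T)$. Both exponents are optimal in the worst case. Furthermore, when the means have no ties and a support condition holds, we prove that the error probability equals $T^{-\beta^\star+o(1)}$ for an explicit, finite $\beta^\star$. In particular, TTPFTS has no exponential guarantee on any such instance with at least three arms, one of which is suboptimal.
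\end{abstract}

\section{Introduction}

In a \textit{Multi-Armed Bandit}, a learner gathers information about $K$ unknown distributions by sampling one of them at a time. When each sample reports several criteria, the model becomes a \textit{Multi-Objective Multi-Armed Bandit} (MOMAB) \citep{drugan}, and a single best arm need not exist. The corresponding pure-exploration task is \textit{Pareto Set Identification} (PSI), in which the learner must find all undominated arms \citep{auer}. An \textit{anytime} PSI algorithm does so without knowing when its answer will be requested. \citet{saerens} proposed \textit{Top-Two Pareto Front Thompson Sampling} (TTPFTS) for this task and reported strong empirical results. We ask how fast its error probability decays.

\paragraph{Related work.}
The closest result is the analysis of \citet{saerens}. They prove exponential bounds when $K=2$ or all arms are Pareto optimal, and a polynomial bound with a small, gap-dependent exponent otherwise. We know of no stronger upper bound for TTPFTS and of no polynomial lower bound. Other sampling rules, including uniform allocation and the fixed-budget algorithms of \citet{kone24}, have exponentially small error. Posterior sampling has also been studied for fixed-confidence PSI \citep{kone25}, and the top-two principle is due to \citet{russo}.

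With a single objective, adaptive sampling is known to make errors polynomially likely in some cases. \citet{wu} proved this for optimal computing budget allocation, and \citet{komiyama} for the Bayes optimal rule. \citet{fan-fragility} determined regret tail exponents of optimized bandit algorithms; see \citet{panda} for nonparametric extensions. Their exponents are infima of ratios of divergences and arise from an early underestimate of the optimal arm. Our formula for Pareto optimal arms is a multi-objective counterpart of theirs. Our formula for suboptimal arms describes a different failure, in which a neglected arm is overestimated just as the recommendation is made.

\paragraph{Contributions.}
First, we replace the exponent of \citet{saerens} by one that does not depend on the gaps, without changing their algorithm or assumptions (Theorem~\ref{thm:finite}). Next, we determine the exact exponent on every regular instance, for general subgaussian rewards (Theorem~\ref{thm:exact}). Finally, we give this exponent a geometric form for Gaussian rewards and use it to show that the gap-free exponents are optimal (Corollaries~\ref{cor:gauss} and~\ref{cor:worst}).

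\section{MOMAB PSI Setting}

An instance $\nu=(\nu_1,\dots,\nu_K)$ consists of distributions on $\R^d$ with means $\mu_1,\dots,\mu_K$. Rewards are independent across pulls, and every coordinate of every arm is $\sigma$-subgaussian. The coordinates of one reward vector may be dependent. Superscripts denote coordinates, $\one$ is the all-ones vector, and $\|\cdot\|$ is the Euclidean norm. The relations $\le$ and $<$ between vectors hold in every coordinate.

\begin{definition}[Fronts]
Write $x\prec y$ if $x\le y$ and $x\ne y$. For a finite family $v=(v_a)$, the first front $F_1(v)$ is the set of indices of its $\prec$-maximal members. The second front $F_2(v)$ is the first front of the remaining members. Indices in $F_1(v)\cup F_2(v)$ are called \emph{eligible}. The Pareto set is $\So:=F_1(\mu)$.
\end{definition}

We use the gaps of \citet{auer}. Let $\mathrm M(i,j):=\max_c(\mu_i^c-\mu_j^c)$ and $\mathrm m(i,j):=-\mathrm M(i,j)$. For $j\notin\So$ and $i\in\So$, put
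\[
\Delta_j:=\max_{l\in\So}\mathrm m(j,l),\qquad
\Delta_i:=\min\Big\{\min_{l\in\So\setminus\{i\}}\mathrm M(i,l)\wedge\mathrm M(l,i),\ \min_{j\notin\So}\big(\mathrm M(j,i)_++\Delta_j\big)\Big\}.
\]
The smallest gap is $\Delta:=\min_a\Delta_a$, and the hardness is $H:=\sum_a\Delta_a^{-2}$.

\begin{definition}[Mixed-front Separated Instance; \citealp{saerens}]
These are the instances with $K\ge3$, $\So\ne[K]$ and $\Delta>0$.
\end{definition}

\section{Algorithm}

We study the version of TTPFTS analyzed by \citet{saerens}. It has a parameter $\rho\in(0,1)$ and starts with one pull of each arm. Let $N_a(t)$ and $\widehat\mu_a(t)$ be the pull count and empirical mean of arm $a$ after $t$ further rounds, so that $N_a(0)=1$. Round $t$ has three steps.
\begin{enumerate}
\item Draw $\theta_a=\widehat\mu_a(t-1)+\sigma G_{a,t}/\sqrt{N_a(t-1)}$ for each arm, where the $G_{a,t}$ are independent standard Gaussian vectors.
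\item Take $F_1(\theta)$ with probability $\rho$ and $F_2(\theta)$ otherwise. If $F_2(\theta)$ is empty, take $F_1(\theta)$.
\item Pull a uniformly chosen arm $A_t$ of that front, and recommend $F_1(\widehat\mu(t))$.
\end{enumerate}
Put $q:=\min\{\rho,1-\rho\}$. Given $\theta$, each eligible arm is pulled with probability between $q/K$ and $1-q$, and no other arm is pulled.

\section{Theoretical Guarantees}

Let $\Err_T:=\{F_1(\widehat\mu(T))\ne\So\}$ and $e_T(\nu):=\Prob_\nu(\Err_T)$. On mixed-front separated instances, the main theorem of \citet{saerens} gives $e_T(\nu)\le(K+\frac32)T^{-\beta}$ for $T\ge T_0$, where
\begin{equation}\label{eq:old}
\beta=\frac1{8(K-1)(1+\Gamma/\Delta)^2},\qquad
\Gamma=\max_{i,j}\mathrm m(i,j)\ge\Delta,\qquad
T_0\ge(64/\beta)^{64/\beta}.
\end{equation}
Our first result has the same scope.

\begin{theorem}[Finite-time Bound]\label{thm:finite}
Let $\nu$ be mixed-front separated, and put
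\[
k:=\min\Big\{d,\ |\So|,\ K-|\So|,\ \Big\lfloor\frac{K-1}2\Big\rfloor\Big\},\qquad
\Lambda:=\log(4KdT^2),\qquad
\varepsilon_T:=\frac{100K(1+\sigma^2H)\Lambda}{qT}.
\]
For every $T\ge1$,
\begin{equation}\label{eq:finite}
e_T(\nu)\le31Kd\,\Lambda^4\,\varepsilon_T^{1/k}.
\end{equation}
If the coordinates of each reward vector are independent, then also
\begin{equation}\label{eq:indep}
e_T(\nu)\le2K(16d\Lambda^5)^k\,\varepsilon_T.
\end{equation}
\end{theorem}

The exponent $1/k$ exceeds $\beta$ by a factor of at least $16(1+\Gamma/\Delta)^2\ge64$. The gaps now enter only through $H$.

To describe the true rate on a given instance, we exclude two degeneracies.

\begin{definition}[Regular Instance]
A mixed-front separated instance is \emph{regular} if
\begin{itemize}
\item[(R1)] $\mu_a^c\ne\mu_b^c$ for all $a\ne b$ and all $c$;
\item[(R2)] for all $a$ and $b$, the mean $\mu_b$ is interior to the convex hull of the support of $\nu_a$.
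\end{itemize}
\end{definition}

Condition (R2) holds for nondegenerate Gaussian rewards and for rewards with support $\{0,1\}^d$. Define the \emph{hiding region} of arm $a$ and the \emph{undominated region} by
\[
\cD_a:=\{x:\ x<\mu_j<\mu_l\text{ for some }j,l\ne a\},\qquad
\cU:=\{y:\ y<\mu_b\text{ for no }b\}.
\]
Let $r_a(x)$ be the Euclidean distance from $x$ to $\R^d\setminus\cD_a$. Let
$I_a(x):=\sup_\lambda\{\langle\lambda,x\rangle-\log\E_{\nu_a}e^{\langle\lambda,X\rangle}\}$
be the Cram\'er transform of $\nu_a$. With $\inf\varnothing=\infty$, set
\[
\gamma_a:=
\begin{cases}
\displaystyle\inf\Big\{\frac{2\sigma^2I_a(x)}{r_a(x)^2}:\ x\in\cD_a\Big\},&a\in\So,\\[3mm]
\displaystyle\inf\Big\{\frac{2\sigma^2\big(I_a(x)+uI_a(z)\big)}{r_a(x)^2}:\ x\in\cD_a,\ u>0,\ z\in\R^d,\ \frac{x+uz}{1+u}\in\cU\Big\},&a\notin\So.
\end{cases}
\]

\begin{theorem}[Exact Exponent]\label{thm:exact}
For every regular instance and every $\rho\in(0,1)$,
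\[
\lim_{T\to\infty}\frac{-\log e_T(\nu)}{\log T}
=\beta^\star(\nu):=\min\Big\{\min_{a\in\So}\gamma_a,\ \ 1+\min_{a\notin\So}\gamma_a\Big\}<\infty.
\]
\end{theorem}

The formula can be read as follows. An arm whose first $n$ rewards average $x\in\cD_a$ waits about $\exp(nr_a(x)^2/2\sigma^2)$ rounds for its next pull. Such rewards have probability about $e^{-nI_a(x)}$. If the arm is Pareto optimal, a wait of $T$ rounds already causes an error, which gives the first term. A suboptimal arm must also collect $un$ further rewards, with average $z$, that carry its empirical mean into $\cU$. The resulting error is corrected quickly, so it must occur close to round $T$. This coincidence costs the additional factor $1/T$.

Appendix~\ref{app:tools} collects basic tools. Theorems~\ref{thm:finite} and~\ref{thm:exact} are proved in Appendices~\ref{app:finite} and~\ref{app:exact}.

\section{Evaluation on Gaussian Instances}

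For Gaussian rewards, $\gamma_a$ compares the length of a shortest path from $\mu_a$ to $x$ through $\cU$ with the depth of $x$ in the hiding region.

\begin{corollary}[Gaussian Exponent]\label{cor:gauss}
Let $\nu$ be regular with $\nu_a=\mathcal N(\mu_a,\Sigma_a)$, and write $\|v\|_a^2:=v^\top\Sigma_a^{-1}v$. For every arm,
\[
\gamma_a=\sigma^2\inf_{x\in\cD_a,\ y\in\cU}\Big(\frac{\|y-\mu_a\|_a+\|y-x\|_a}{r_a(x)}\Big)^2.
\]
Suppose that all $\Sigma_a=\sigma^2\mathrm{Id}$. Then $1\le\gamma_a\le d$ whenever $\cD_a\ne\varnothing$. If $|\So|=1$ and the other arms are pairwise incomparable, then $2\le\beta^\star\le d+1$. Otherwise $1\le\beta^\star\le d$.
\end{corollary}

\begin{corollary}[Worst-case Optimality]\label{cor:worst}
Fix $K\ge3$ and $d\ge1$, and let $k_0:=\min\{d,\lfloor(K-1)/2\rfloor\}$. The infimum of $\beta^\star$ over regular Gaussian instances with marginal variances $\sigma^2$ equals $1/k_0$. Over those with covariances $\sigma^2\mathrm{Id}$, it equals $1$.
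\end{corollary}

Both corollaries are proved in Appendix~\ref{app:gauss}.

As an example, Environment~8 of \citet{saerens} has $K=5$, $d=2$, means $\mu_i=(0.75-0.25^i)\one$ and covariances $\sigma^2\mathrm{Id}$. Here $\Gamma/\Delta=85$, so \eqref{eq:old} gives $\beta=1/236672$. Theorem~\ref{thm:finite} gives the exponent $1$. To find the exact value, note that $\cD_5=\{x<\mu_3\}$ and that $\|x-\mu_5\|^2\ge2r_5(x)^2$ on this set. Corollary~\ref{cor:gauss} then yields $\gamma_5=2$ and $1+\gamma_a\ge2$ for $a\le4$. Hence $e_T(\nu)=T^{-2+o(1)}$.

\section{Discussion}

We determined the error exponent of TTPFTS on regular instances, and its worst-case value over all mixed-front separated instances. The algorithm converges much faster than the earlier bound indicates, but its decay is polynomial on every regular instance. Inflating the posterior variance multiplies each $\gamma_a$ by the inflation factor and leaves the decay polynomial.

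Two questions remain open. When (R1) or (R2) fails, Theorem~\ref{thm:finite} applies but we do not determine the exact exponent. Also, our results concern the Gaussian posterior used in the theory of \citet{saerens}, and do not cover the Student-$t$ posterior used in their experiments.

\appendix

\section{Theoretical Analysis: Model and Basic Tools}\label{app:tools}

\subsection{Reward stacks}

By rescaling, we take $\sigma=1$ in all proofs. Following \citet{saerens}, we generate independent reward stacks $X=(X_{a,n})$ in advance, analyze the algorithm with the stacks fixed, and then integrate. Write $\Xb_{a,n}$ for the mean of the first $n$ entries of stack $a$, so that $\widehat\mu_a(t)=\Xb_{a,N_a(t)}$. Write $\Prob_X$ for probability given the stacks. Under $\Prob_X$, the count vector $N(t)$ is a time-homogeneous Markov chain.

\subsection{Fronts and counts}

\begin{lemma}[Fronts]\label{lem:fronts}
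Let $v$ be a finite family of vectors.
\begin{itemize}
\item[(i)] An index $a$ is ineligible if and only if $v_a\prec v_j\prec v_l$ for some $j,l$. In that case one can take $j\in F_2(v)$ and $l\in F_1(v)$.
\item[(ii)] Deleting ineligible indices changes neither front.
\item[(iii)] If the members indexed by $S$ are pairwise incomparable and all other members are dominated, then $F_1(v)=S$.
\end{itemize}
\end{lemma}

\begin{proof}
By finiteness, each index outside $F_1$ is dominated by one in $F_1$, and each index outside $F_1\cup F_2$ is dominated by one in $F_2$. This gives (ii), (iii) and the forward direction of (i). Conversely, if $v_a\prec v_j\prec v_l$, then $a$ is dominated by $j\notin F_1$ and lies in neither front.
\end{proof}

\begin{lemma}[Adapted counts]\label{lem:count}
Let $Y_t\in\{0,1\}$ be adapted, with conditional means $p_t$. For all $m,s\ge0$,
\[
\Prob\Big(\sum_{t\le T}Y_t\le m,\ \sum_{t\le T}p_t\ge s\Big)\le2^me^{-s/2}.
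\]
\end{lemma}

\begin{proof}
Since $1-p/2\le e^{-p/2}$, the products $\prod_t2^{-Y_t}e^{p_t/2}$ form a supermartingale. Apply Markov's inequality.
\end{proof}

\subsection{Standard estimates}

The standard normal survival function satisfies the Chernoff and Mills bounds
\begin{equation}\label{eq:mills}
\frac{e^{-z^2/2}}{3(1+z)}\le\Pb(z)\le e^{-z^2/2}\qquad(z\ge0).
\end{equation}
By H\"older's inequality, each $\nu_a$ has an everywhere finite moment generating function. We use three classical consequences \citep{barndorff,dembo}.
\begin{itemize}
\item[(C1)] $I_a$ is nonnegative, convex and lower semicontinuous. It vanishes at $\mu_a$ and is infinite outside the closed convex hull of the support of $\nu_a$.
\item[(C2)] If $x$ is interior to that hull, the supremum defining $I_a(x)$ is attained at some $\lambda$. The tilted law, with $\nu_a$-density proportional to $e^{\langle\lambda,\cdot\rangle}$, has mean $x$.
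\item[(C3)] For compact convex $B$, we have $\Prob(\Xb_{a,n}\in B)\le\exp(-n\min_BI_a)$. This is Chernoff's bound combined with the minimax theorem.
\end{itemize}

\section{Theoretical Analysis: Finite-time Bound}\label{app:finite}

We show that, as long as an error remains possible, favorable posterior noise in $k$ coordinates of one arm makes some undersampled arm eligible. The division into sufficiently sampled and undersampled arms follows the saturation argument of \citet{agrawal}.

\subsection{Witness coordinates}

Call a vector $v_a$ \emph{accurate} if $\|v_a-\mu_a\|_\infty<\Delta_a/2$. For $i\in\So$ put $\underline\mu_i:=\mu_i-\frac12\Delta_i\one$, and let
\[
\cB:=\bigcup_{i\in\So}\{y:\ y\le\underline\mu_i\}.
\]
No Pareto optimal mean lies in $\cB$. For $j\notin\So$, fix $j^\star\in\So$ with $\mu_{j^\star}\ge\mu_j+\Delta_j\one$. The definition of the gaps gives $\Delta_{j^\star}\le\Delta_j$.

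\begin{lemma}[Accurate vectors]\label{lem:accurate}
(a) If $j\notin\So$ and $v_j$ is accurate, then $v_j\le\underline\mu_{j^\star}$.
(b) If $i\in\So$, $l\ne i$, and $v_i,v_l$ are accurate, then $v_i\not\le v_l$.
\end{lemma}

\begin{proof}
For (a), $v_j\le\mu_{j^\star}-\frac12\Delta_j\one\le\underline\mu_{j^\star}$. If $l\in\So$, then (b) follows from $\mathrm M(i,l)\ge\max\{\Delta_i,\Delta_l\}$. Let $l\notin\So$. If $l^\star=i$, then $v_i>\underline\mu_i\ge v_l$. Otherwise the first case gives $v_i\not\le\mu_{l^\star}$, while $v_l\le\mu_{l^\star}$.
\end{proof}

\begin{lemma}[Few witnesses]\label{lem:witness}
Fix an arm $a$ and a point $y\notin\cB$, with $y=\mu_a$ if $a\in\So$. Let $F_1',F_2'$ be the fronts of a family $(v_b)_{b\ne a}$, and suppose that all their members are accurate. There is a set $\cC$ of $k$ coordinates such that $a$ is eligible in the full family whenever $v_a^c\ge y^c$ for all $c\in\cC$.
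\end{lemma}

\begin{proof}
It suffices to find at most $k$ coordinates. By Lemma~\ref{lem:fronts}, if $a$ is ineligible then $v_a\prec v_j\prec v_l$ for some $j\in F_2'$ and $l\in F_1'$. By Lemma~\ref{lem:accurate}(b), $F_2'$ is disjoint from $\So$.

For each $i\in\{j^\star:j\in F_2'\}$, choose a coordinate with $y^c>\underline\mu_i^c$. By Lemma~\ref{lem:accurate}(a), these coordinates rule out $v_a\prec v_j$ for every $j\in F_2'$. Their number is at most $\min\{d,|\So|,|F_2'|\}$, and $|F_2'|\le K-|\So|$. If $a\notin\So$, then $|\So|+|F_2'|\le K-1$, so there are at most $k$ of them.

If $a\in\So$, there is a second choice. For each $l\in F_1'$, Lemma~\ref{lem:accurate}(b) supplies a coordinate with $\mu_a^c>v_l^c$, which rules out $v_a\prec v_l$. Since $|F_1'|+|F_2'|\le K-1$, the smaller of the two sets has at most $k$ elements.
\end{proof}

\subsection{A maximal inequality for future increases of the mean}

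For each arm and coordinate, define
\[
D_{a,n}^c:=\sup_{m\ge n}\Xb_{a,m}^c-\Xb_{a,n}^c,\qquad
Z_a^c:=\max_{n\le T}\sqrt n\,D_{a,n}^c,\qquad
U_a^c:=\Pb(Z_a^c).
\]
By the strong law, $D_{a,n}^c\ge\mu_a^c-\Xb_{a,n}^c$ almost surely. The next proof combines a reverse submartingale with peeling, a technique used by \citet{manole}.

\begin{lemma}\label{lem:maximal}
For $e^{-\Lambda}\le p\le1$, we have $\Prob(U_a^c\le p)\le30\Lambda^4p$.
\end{lemma}

\begin{proof}
Drop $a$ and $c$, center the rewards, and write $S_n=n\Xb_n$.

\textbf{1. A single index.} Fix $s>0$, condition on the first $n$ rewards, and put $y:=\Xb_n+s$. If $D_n>s$, then $S_m-S_n>(m-n)y+ns$ for some $m>n$. When $y>0$, Ville's inequality for the supermartingale $\exp\{2y(S_m-S_n)-2y^2(m-n)\}$ bounds the conditional probability of this event by $e^{-2nsy}$. For either sign of $y$, that probability is therefore at most $e^{-nsy}$. Hence
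\[
\Prob(D_n>s)\le\E e^{-ns(\Xb_n+s)}\le e^{-ns^2/2}.
\]
With $\lambda:=1-1/\Lambda$, it follows that $\E\exp(\lambda nD_n^2/2)\le\Lambda$.

\textbf{2. Peeling.} Let $\mathcal G_n$ be generated by $(\Xb_m)_{m\ge n}$. Exchangeability gives $\E[\Xb_n\mid\mathcal G_{n+1}]=\Xb_{n+1}$, so $\E[D_n\mid\mathcal G_{n+1}]\ge D_{n+1}$. Thus $(D_n)$ is a nonnegative reverse submartingale.

Split $[T]$ into blocks $\lambda^{-j}\le n<\lambda^{-j-1}$. There are at most $1+\Lambda\log T\le\Lambda^2$ of them. On a block with least element $n_0$, the inequality $\sqrt nD_n\ge z$ implies $n_0D_n^2\ge\lambda z^2$. Doob's inequality for $\exp(\lambda n_0D_n^2/2)$ now gives
\[
\Prob(Z\ge z)\le\Lambda^3e^{-\lambda^2z^2/2}\le e^2\Lambda^3e^{-z^2/2}\qquad(0\le z\le\sqrt{2\Lambda}).
\]
The claim is trivial for $p>1/2$. Otherwise take $z=\Pb^{-1}(p)\le\sqrt{2\Lambda}$ and apply \eqref{eq:mills}. Finally, $3e^2(1+\sqrt{2\Lambda})\le30\Lambda$ because $\Lambda\ge\log12$.
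\end{proof}

\subsection{Assembly}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
We may assume $\varepsilon_T<1$. Let $m_a:=\lceil32\Lambda/\Delta_a^2\rceil$, and call arm $a$ \emph{settled} when its count is at least $m_a$. Unsettled arms are pulled in at most $32\Lambda H$ rounds.

\textbf{1. Stack events.} Outside an event of probability at most $2Kd(T+1)e^{-\Lambda}\le1/T$,
\begin{equation}\label{eq:stack}
\|\Xb_{a,n}-\mu_a\|_\infty<\Delta_a/4\qquad(a\in[K],\ m_a\le n\le T+1).
\end{equation}
Put $\Pi_a:=\min_{|\cC|=k}\prod_{c\in\cC}U_a^c$. Fix stacks satisfying \eqref{eq:stack} and $\min_a\Pi_a\ge\varepsilon_T$.

\textbf{2. Unresolved counts.} Call a count vector $N$ \emph{unresolved} if some unsettled arm $a$ either belongs to $\So$ or has $\Xb_{a,m}\notin\cB$ for some $m\ge N_a$. If $N(T)$ is unresolved, so is every earlier count vector.

Suppose that $N(T)$ is not unresolved. Then all Pareto arms have accurate empirical means. All other empirical means lie in $\cB$, by Lemma~\ref{lem:accurate}(a) for settled arms and by definition for the rest. They are therefore dominated. Lemmas~\ref{lem:accurate}(b) and~\ref{lem:fronts}(iii) show that the recommendation is correct. Thus, on $\Err_T$, all $T$ rounds start from unresolved counts.

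\textbf{3. Selection probability.} Consider such a round and an arm $a$ as in the definition. Put $y=\mu_a$ if $a\in\So$ and $y=\Xb_{a,m}$ otherwise. Since $y^c-\Xb_{a,N_a}^c\le Z_a^c/\sqrt{N_a}$, the events $\{\theta_a^c\ge y^c\}$ have conditional probabilities at least $U_a^c$. They are conditionally independent of each other and of the other arms' samples.

With probability at least $1-2Kde^{-\Lambda}\ge1/2$, the samples of all settled arms are accurate. Condition on such a value of $(\theta_b)_{b\ne a}$. If its two fronts contain an unsettled arm, then Lemma~\ref{lem:fronts}(ii) shows that this arm or $a$ is eligible in $\theta$. Otherwise, by Lemma~\ref{lem:witness}, $a$ is eligible with probability at least $\Pi_a$. An unsettled arm is therefore pulled with probability at least $q\varepsilon_T/(2K)$. Lemma~\ref{lem:count} gives
\[
\Prob_X(\Err_T)\le2^{32\Lambda H}e^{-25(1+H)\Lambda}\le1/T.
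\]
Integrating over the stacks and using $2/T\le\varepsilon_T$, we obtain
\begin{equation}\label{eq:reduction}
e_T(\nu)\le\varepsilon_T+\sum_a\Prob(\Pi_a<\varepsilon_T).
\end{equation}

\textbf{4. The two bounds.} If $\Pi_a<\varepsilon_T$, then some $U_a^c$ is below $\varepsilon_T^{1/k}$. Lemma~\ref{lem:maximal} and \eqref{eq:reduction} give \eqref{eq:finite}.

The same lemma gives
\[
\E\min\{1/U_a^c,1/\varepsilon_T\}\le1+30\Lambda^4\log(1/\varepsilon_T)\le16\Lambda^5.
\]
If $\prod_{c\in\cC}U_a^c<\varepsilon_T$, the product of these truncated reciprocals over $\cC$ is at least $1/\varepsilon_T$. For independent coordinates, Markov's inequality bounds the probability of this event by $(16\Lambda^5)^k\varepsilon_T$. Summing over at most $d^k$ sets $\cC$ proves \eqref{eq:indep}.
\end{proof}

\section{Theoretical Analysis: Exact Exponent}\label{app:exact}

Approximating the times between pulls by geometric variables is a familiar device for Thompson sampling \citep{agrawal,fan-typical}. Here the approximation must preserve polynomially small probabilities at one prescribed round. We construct a \emph{frozen} process with exactly geometric holding times and compare it with TTPFTS through a likelihood ratio. We then prove both bounds for the frozen process.

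\subsection{Notation and the frozen process}

Let $\nu$ be regular. First we check that $\beta^\star<\infty$. Suppose $\mu_j<\mu_l$ with $j,l\ne a$, and let $i\in\So$. For small $s>0$ and large $u$, the points $x=\mu_j-s\one$ and $z=\mu_i+s\one$ are feasible for $\gamma_a$. They have finite cost by (R2) and (C2). Thus $\gamma_a<\infty$ whenever $\cD_a\ne\varnothing$. Such an arm exists because $K\ge3$ and $\So\ne[K]$.

Put $\eta:=\frac14\min_{a\ne b,\,c}|\mu_a^c-\mu_b^c|$. Vectors within sup-distance $\eta$ of their means are ordered as the means are. Fix a constant $\alpha\ge1$ and set
\[
L:=\log T,\quad
\omega_n:=\sqrt{\frac{2(\alpha+2)L}n},\quad
M:=\Big\lceil\frac{8(\alpha+2)L}{\eta^2}\Big\rceil,\quad
M':=\lceil L^6\rceil,\quad
\zeta:=2\omega_{M'}.
\]
Then $2\omega_M\le\eta$ and $\zeta=\Theta(L^{-5/2})$. Throughout, $T$ is sufficiently large. The stack event
\[
\mathsf G:=\{\|\Xb_{a,n}-\mu_a\|_\infty\le\omega_n\text{ for all $a$ and all }n\le T+1\}
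\]
has probability at least $1-T^{-\alpha}$. Implicit constants may depend on $\nu$, $\rho$ and $\alpha$, and are uniform over stacks in $\mathsf G$.

Call an arm \emph{low} if its count is below $M$, \emph{high} if its count is at least $M'$, and \emph{intermediate} otherwise. For stacks in $\mathsf G$, we modify the posterior samples in two ways.
\begin{itemize}
\item The \emph{clipped} process projects the sample of each arm $b$ with count $n\ge M$ onto the cube $\mu_b+[-2\omega_n,2\omega_n]^d$.
\item The \emph{frozen} process does the same for intermediate arms, and replaces the sample of each high arm $b$ by $\mu_b$.
\end{itemize}
Write $\Prob_X^\circ$ for the law of the frozen process. Its selection probabilities depend on the counts only through $(N_a\wedge M')_a$. In all three processes, $\Err_T$ is the same function of the stacks and the final counts. Put $e_T^\circ:=\E[\ind_{\mathsf G}\,\Prob_X^\circ(\Err_T)]$.

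\subsection{Comparison with TTPFTS}

\begin{lemma}[Comparison]\label{lem:compare}
We have $e_T(\nu)\le2e_T^\circ+3T^{-\alpha}$ and $e_T^\circ\le2e_T(\nu)+3T^{-\alpha}$.
\end{lemma}

\begin{proof}
Fix stacks in $\mathsf G$. Clipping has no effect unless some $\|G_{a,t}\|_\infty$ exceeds $\sqrt{2(\alpha+2)L}$. The original and clipped processes therefore agree through round $T$, except with probability at most $T^{-\alpha}$. It remains to compare the clipped and frozen processes. Let $\chi_t$ indicate that some low arm is eligible in round $t$.

\textbf{1. One round.} Fix the counts. Condition on the clipped samples $\theta_j$ of the arms that are not low, and let $\theta_j^\circ$ be their frozen versions. Put $R:=\max_b\|\mu_b\|_\infty+3\eta$. For each coordinate $c$, let $\psi_c$ be the identity outside $(-R,R)$, and let it interpolate linearly between the endpoints and the values $\psi_c((\theta_j^\circ)^c)=\theta_j^c$. The knots are at least $2\eta$ apart and each moves by at most $\zeta$. Hence
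\[
|\psi_c(s)-s|\le\zeta,\qquad|\psi_c'(s)-1|\le\zeta/\eta\quad\text{almost everywhere}.
\]
The map $\Psi=(\psi_1,\dots,\psi_d)$ is an increasing bijection in each coordinate, so it preserves Pareto fronts. A clipped round thus has the same outcome as a frozen round in which each low sample $\theta_b$ is replaced by $\Psi^{-1}(\theta_b)$.

Let $f$ be the Gaussian density of $\theta_b$, where $b$ has count $n<M$. The density of $\Psi^{-1}(\theta_b)$ is $f(\Psi(x))\prod_c\psi_c'(x^c)$. The logarithm of its ratio to $f(x)$ is at most
\[
\sum_c\big(n\zeta(R+|\Xb_{b,n}^c|)+2\zeta/\eta\big)=O(\zeta L)
\]
in absolute value, since $n|\Xb_{b,n}^c|=O(L)$ on $\mathsf G$. Consequently, the probabilities of any value of $(A_t,\chi_t)$ in the two processes agree up to a factor $e^{\pm\delta}$, with $\delta=O(L^{-3/2})$.

\textbf{2. Rounds with no eligible low arm.} Let $v_t$ and $v_t^\circ$ be the probabilities of $\chi_t=1$ in the two processes, as functions of the current counts. On $\chi_t=0$, Lemma~\ref{lem:fronts}(ii) shows that the fronts are those of the means of the arms that are not low. The conditional law of $A_t$ is then the same in both processes, and the likelihood ratio is $(1-v_t)/(1-v_t^\circ)$.

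The absolute logarithm of this ratio is at most $5\delta v_t$. For $v_t\ge1/2$, this follows directly from Step~1. For $v_t<1/2$, it follows from $|v_t-v_t^\circ|\le2\delta v_t$ and $v_t^\circ\le3/5$. The log-likelihood ratio of a trajectory $(A_t,\chi_t)_{t\le T}$ is therefore bounded in absolute value by
\[
5\delta\sum_{t\le T}(\chi_t+v_t).
\]

\textbf{3. Accumulation.} Low arms are pulled at most $KM=O(L)$ times. In either process, a low arm is pulled with probability at least $qv_t/(2K)$ given the past, and at least $q\chi_t/K$ given also the current samples. Apply Lemma~\ref{lem:count} to each of these two filtrations. In either process, $\sum_t(\chi_t+v_t)=O(L)$ except with probability at most $T^{-\alpha}$. Since $\delta L\to0$, the likelihood ratio lies in $[1/2,2]$ outside this exception. Add the exceptional probabilities and integrate over the stacks.
\end{proof}

\subsection{Escape probabilities and jumps}

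For $n<M$, define
\[
\phi_{a,n}:=\tfrac12n\,r_a(\Xb_{a,n})^2,\qquad
Q_{a,n}:=\Prob_X\big(\Xb_{a,n}+G/\sqrt n\notin\cD_a\big),
\]
where $G$ is a standard Gaussian vector. The boundary of $\cD_a$ is null, so replacing $\cD_a$ by its closure does not change $Q_{a,n}$. A round of the frozen process is a \emph{jump} if the pulled arm is not high. There are at most $J:=KM'$ jumps.

\begin{lemma}\label{lem:jumps}
For stacks in $\mathsf G$, the following hold.
\begin{itemize}
\item[(i)] $\log Q_{a,n}=-\phi_{a,n}+O(\log L)$.
\item[(ii)] If arm $a$ is low, the next round is a jump with probability at least $(q/K)Q_{a,N_a}$. If a Pareto arm is intermediate, this probability is at least $q/K$.
\item[(iii)] $\Prob_X^\circ(\text{round $t$ is a jump})\le J^2/t$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) On $\mathsf G$ we have $\phi_{a,n}=O(L)$. Leaving $\cD_a$ requires $\|G\|^2\ge2\phi_{a,n}$, which has probability $O((1+\phi_{a,n})^{d/2}e^{-\phi_{a,n}})$. For the lower bound, let $y$ be a nearest point to $\Xb_{a,n}$ outside $\cD_a$. Every $y'\ge y$ is also outside $\cD_a$. Hence $Q_{a,n}\ge\prod_c\Pb(\sqrt n\,|y^c-\Xb_{a,n}^c|)$, and \eqref{eq:mills} applies.

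(ii) Suppose that $a$ is not high and that all eligible arms are high. Lemma~\ref{lem:fronts}(i) gives $\theta_a\prec\mu_j\prec\mu_l$ with $j,l\ne a$. By (R1), $\theta_a\in\overline{\cD_a}$. Thus $\theta_a\notin\overline{\cD_a}$ makes some arm eligible that is not high. This event has probability $Q_{a,N_a}$ for a low arm. It is certain for an intermediate Pareto arm, whose sample is within $\eta$ of its mean.

(iii) The truncated counts $(N_a\wedge M')_a$ form a time-homogeneous Markov chain that moves exactly at jumps. Given the states visited in its first $j$ moves, the holding times $W_1,\dots,W_j$ are independent geometric variables. Each satisfies $s\,\Prob(W_i=s)\le1$ for all $s$. With $W:=\sum_iW_i$, conditioning on the other summands gives
\[
t\,\Prob(W=t)=\sum_{i\le j}\E\big[W_i\,\ind\{W=t\}\big]\le j.
\]
Average over the visited states and sum over $j\le J$.
\end{proof}

\subsection{Upper bound on the error probability}

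Fix $\alpha>\beta^\star$ and $\epsilon\in(0,1)$. Call $n<M$ a \emph{trap} for $a$ if $\phi_{a,n}\ge(1-\epsilon)L$. For $a\in\So$, let $\mathsf T_a$ be the stack event that $a$ has a trap. For $a\notin\So$, let $\mathsf T_a$ be the event that there are $n<m<M$ such that $n$ is a trap and $\Xb_{a,m}+\zeta\one\in\cU$. If $\cD_a$ is empty, so is $\mathsf T_a$.

\begin{lemma}[Cost of a trap]\label{lem:trap}
If $\cD_a\ne\varnothing$, then $\Prob(\mathsf G\cap\mathsf T_a)\le T^{-(1-\epsilon)\gamma_a+o(1)}$.
\end{lemma}

\begin{proof}
Let $a\notin\So$. Fix $n<m<M$, and let $Y$ be the average of rewards $n+1,\dots,m$. On $\mathsf G$, we have $\|\Xb_{a,n}\|=O(\sqrt L)$ and $\|Y\|=O(L)$. Cover these ranges by closed cubes of side $\zeta$. There are $L^{O(1)}$ choices of $n$, $m$ and a pair of cubes $B,B'$. It suffices to treat one pair containing a value $(x_0,z_0)$ of $(\Xb_{a,n},Y)$ that satisfies the two conditions in $\mathsf T_a$.

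Let $x$ and $z$ minimize $I_a$ on $B$ and $B'$. By independence and (C3),
\[
\Prob(\Xb_{a,n}\in B,\ Y\in B')\le\exp\{-nI_a(x)-(m-n)I_a(z)\}.
\]
Since $n=O(L)$, the trap condition bounds $r_a(x_0)$ below by a positive constant. Hence $x\in\cD_a$, and $x\le\mu_l-4\eta\one$ for some $l$. Moreover, $\cU$ is closed under coordinatewise increases, so $y:=(nx+(m-n)z)/m$ satisfies $y+2\zeta\one\in\cU$.

Put $s:=M\zeta/\eta=O(L^{-3/2})$ and $x':=(1-s)x+s\mu_l$. Replacing $x$ by $x'$ raises each coordinate of $y$ by at least $4\eta s/M\ge2\zeta$. Also $\|x'-x_0\|=O(1/L)$, so $x'\in\cD_a$ and $nr_a(x')^2/2\ge(1-\epsilon)L-o(L)$. The triple $(x',(m-n)/n,z)$ is thus feasible for $\gamma_a$. By convexity and (R2), $nI_a(x')\le nI_a(x)+o(1)$. Therefore
\[
nI_a(x)+(m-n)I_a(z)\ge(1-\epsilon)\gamma_aL-o(L).
\]
For $a\in\So$, use the cube $B$ alone, whose minimizer $x$ is already feasible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}: upper bound on $e_T$]
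Fix stacks in $\mathsf G$. For $a\in\So$, let $E_a$ be the event that $a$ is not high at time $T$. For $a\notin\So$, let $E_a$ be the event that $a$ is low at time $T$ and $\widehat\mu_a(T)+\zeta\one\in\cU$.

Suppose that no $E_a$ occurs. The Pareto arms then have empirical means within $\zeta$ of their true means, and these are pairwise incomparable. Each suboptimal arm is either within $\eta$ of its mean or satisfies $\widehat\mu_a(T)<\mu_i-\zeta\one$ for some $i\in\So$. In both cases it is empirically dominated. Hence $\Err_T\subseteq\bigcup_aE_a$.

For $a\notin\So$, the event $E_a$ implies $\widehat\mu_a(T)\notin\cD_a$, because $\zeta<4\eta$. Thus $\phi_{a,N_a(T)}=0$. By Lemma~\ref{lem:jumps}(i) and (ii), round $T+1$ is then a jump with conditional probability at least $L^{-O(1)}$. Part (iii) gives
\[
\Prob_X^\circ(E_a)\le L^{O(1)}/T\qquad(a\notin\So).
\]
Now let $a$ be any arm, and suppose that $\mathsf T_a$ fails. On $E_a$, no count visited by $a$ is a trap. Every round up to $T$ then has conditional jump probability at least $T^{-1+\epsilon/2}$. Lemma~\ref{lem:count} gives $\Prob_X^\circ(E_a)\le2^J\exp(-T^{\epsilon/2}/2)\le T^{-\alpha}$.

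Integrating these bounds and applying Lemma~\ref{lem:trap},
\[
e_T^\circ\le KT^{-\alpha}+\sum_{a:\,\cD_a\ne\varnothing}T^{-\ind\{a\notin\So\}-(1-\epsilon)\gamma_a+o(1)}.
\]
Apply Lemma~\ref{lem:compare} and let $\epsilon\downarrow0$ to obtain $e_T(\nu)\le T^{-\beta^\star+o(1)}$.
\end{proof}

\subsection{Lower bound on the error probability}

Fix an arm $a$ with $\cD_a\ne\varnothing$ and a number $\gamma>\gamma_a$. Choose a feasible point $x$, and for $a\notin\So$ also $u$ and $z$, with objective value below $\gamma$. For $a\in\So$, put $u=0$ and $z=\mu_a$. Let $y:=(x+uz)/(1+u)$.

We may assume that $x$ and $z$ are interior to the convex hull of the support of $\nu_a$, and that $y$ is interior to $\cU$ when $a\notin\So$. To arrange this, pick $\mu_l>x$ and replace $x$ and $z$ by $(1-s)x+s\mu_l$ and $(1-s^2)z+s^2\mu_a$. Both are interior points by (C1) and (R2). For small $s>0$, every coordinate of $y$ strictly increases. The objective stays below $\gamma$, by convexity of $I_a$ and continuity of $r_a$.

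We will make the empirical mean of $a$ follow the path
\[
g(s):=\begin{cases}x,&0<s\le1,\\ (x+(s-1)z)/s,&1\le s\le1+u.\end{cases}
\]
Put $h(s):=\frac12s\,r_a(g(s))^2$. This function is Lipschitz. Its maximum $h^\star\ge r_a(x)^2/2>0$ is attained in $[1,1+u]$.

\begin{lemma}[Narrow peaks]\label{lem:peak}
For $\delta>0$, the set $\{s:h(s)\ge h^\star-\delta\}$ is a union of $O(1)$ intervals of total length $O(\delta)$.
\end{lemma}

\begin{proof}
The complement of $\cD_a$ is a finite union of sets $\{v:v^c\ge b^c\text{ for }c\in\cC\}$. Thus $r_a(v)^2$ is a minimum of finitely many sums $\sum_{c\in\cC}(b^c-v^c)_+^2$. Since $sg(s)$ is piecewise affine, the domain splits into finitely many intervals on which $h(s)=\|p+sp'\|^2/(2s)$ for fixed vectors $p,p'$. Such a function is convex, and is constant only if it is zero. Each interval therefore contains a point where $h<h^\star$. On either side of this point, $h$ lies below the chord joining that value to height $h^\star$ at the endpoint. The claim follows.
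\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}: lower bound on $e_T$]
Fix $\kappa\in(0,1)$, let $C_0:=1+\max_sr_a(g(s))$, and put
\[
w:=\kappa\sqrt L,\qquad
\tau:=\Big\lceil\frac{L+(C_0+2)w}{h^\star}\Big\rceil,\qquad
m:=\lfloor(1+u)\tau\rfloor,\qquad
n_0:=\lceil L^{1/3}\rceil.
\]
Choose $\alpha\ge\gamma+2$ so large that $m<M$. Constants in terms $O(w)$ and $O(w^2)$ will not depend on $\kappa$, although the required size of $T$ may. Fix $j,l\ne a$ and $\eta'\in(0,\eta]$ with $x+3\eta'\one\le\mu_j<\mu_l$.

\textbf{1. Stack event.} Let $\mathsf E$ be the event that
\begin{itemize}
\item[(E1)] $n\|\Xb_{a,n}-g(n/\tau)\|\le w$ for all $n\le m$;
\item[(E2)] $\|\Xb_{a,n_0}-x\|_\infty\le\eta'/2$, and $\|\Xb_{b,n}-\mu_b\|_\infty\le\eta'/2$ for all $b\ne a$ and $n\ge n_0$;
\item[(E3)] $\|\Xb_{b,n}\|_\infty\le\log L$ for all $b$ and $n\le n_0$.
\end{itemize}
Using (C2), tilt the first $\tau$ rewards of $a$ to have mean $x$ and the next $m-\tau$ to have mean $z$. Under the tilted law, (E1) holds if two independent centered walks of length $O(L)$ stay within distance $w/2$ of the origin. By Donsker's theorem, its probability is bounded away from zero. By the strong law, (E2) and (E3) have probability tending to one.

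On (E1), the density of the original law with respect to the tilted law is at least
\[
\exp\{-\tau I_a(x)-(m-\tau)I_a(z)-O(w)\}.
\]
Now $\tau\le(2+o(1))L/r_a(x)^2$, and the objective value is strictly below $\gamma$. Hence $\Prob(\mathsf E)\ge2T^{-\gamma}$ and $\Prob(\mathsf E\cap\mathsf G)\ge T^{-\gamma}$. From now on, fix stacks in $\mathsf E\cap\mathsf G$ and consider the frozen process.

\textbf{2. Depths along the path.} Since $r_a$ is $1$-Lipschitz, (E1) gives
\[
|\phi_{a,n}-\tau h(n/\tau)|\le(C_0-1)w+w^2/(2n).
\]
For $n\ge w$ the right side is at most $C_0w$. For $n_0\le n<w$ we obtain $\phi_{a,n}=O(L^{2/3})$. Together with Lemma~\ref{lem:peak}, this has three consequences for the indices $n_0\le n\le m$.
\begin{itemize}
\item All of them satisfy $\phi_{a,n}\le L+O(w)$.
\item Only $O(w)$ of them satisfy $\phi_{a,n}\ge L-w$.
\item Some $n^\star\ge\tau$ satisfies $\phi_{a,n^\star}\ge L+w$.
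\end{itemize}
If $a\in\So$, then $n^\star=\tau=m$. Otherwise $n^\star<m$, since $\Xb_{a,m}=y+o(1)$ lies in $\cU$ and so $\phi_{a,m}=0$.

\textbf{3. Initial rounds.} Prescribe the first $K(n_0-1)$ pulls so that every count reaches $n_0$. An arm is eligible if its first sampled coordinate is positive and those of the other arms are negative. By (E3), each prescribed pull therefore has probability at least $(q/K)\Pb(\sqrt{n_0}\log L)^K$. The whole sequence has probability at least $\exp\{-O(n_0^2\log^2L)\}=T^{-o(1)}$.

Let $V$ be the union of the two fronts of $(\mu_b)_{b\ne a}$. It contains $\So\setminus\{a\}$. In any later round, the probability that some $\|G_{b,t}\|_\infty$ exceeds $\eta'\sqrt{n_0}/2$ is at most
\[
\xi:=2Kd\exp(-\eta'^2n_0/8),
\]
which decays faster than any power of $L$. Outside this event, (E2) places every sample $\theta_b$ with $b\ne a$ within $\eta'$ of its mean; clipping and freezing preserve this property. If also $N_a=n_0$, then $\theta_a<\theta_j<\theta_l$, and the eligible arms are exactly those in $V$.

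Run $\lceil L^7\rceil$ further rounds. By a union bound and Lemma~\ref{lem:count}, with probability $1-o(1)$ arm $a$ is not pulled and all arms in $V$ become high. Condition on such a history, and let $t_0=O(L^7)$ be its length.

\textbf{4. Comparison with a birth chain.} Let $\pi_n$ be the probability of selecting $a$ at count $n$ if only $V\cup\{a\}$ were present, with the samples of $V$ equal to their means. The pairs $j,l$ defining $\cD_a$ can be restricted to $V$, by Lemma~\ref{lem:fronts}(i) and (R1). Hence
\[
(q/K)Q_{a,n}\le\pi_n\le\min\{Q_{a,n},1-q\}.
\]
With probability at least $1-\xi$, independently of $\theta_a$, the arms outside $V\cup\{a\}$ have samples within $\eta$ of their means. They are then ineligible and do not affect the selection. Whatever their samples are, $a$ is ineligible when $\theta_a\in\cD_a$. After $t_0$, the conditional probability of pulling $a$ at count $n\le m$ therefore lies between $(1-\xi)\pi_n$ and $p_n:=(1+K\xi/q)\pi_n<1$.

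Consider the chain that starts from $n_0$ at time $t_0$ and moves from $n$ to $n+1$ with probability $p_n$ in each round. Take any path of $N_a$ on $[t_0,T]$ that ends at $m$. Multiplying the one-step bounds shows that its probability in the frozen process is at least
\[
\Big(\frac{1-\xi}{1+K\xi/q}\Big)^m\ge\frac12
\]
times its probability for this chain. The holding times $W_n$ of the chain are independent and geometric, and Lemma~\ref{lem:jumps}(i) gives $\log p_n=-\phi_{a,n}+O(\log L)$.

\textbf{5. The count at round $T$.} Put $t_1:=\lfloor T/(2M)\rfloor$, and require $W_n\le t_1$ for all $n_0\le n<m$ other than $n^\star$. If $\phi_{a,n}<L-w$, the requirement fails with probability at most $1/(t_1p_n)\le e^{-w/2}$. For each of the $O(w)$ other indices, it holds with probability at least $\frac12\min\{1,t_1p_n\}\ge e^{-O(w)}$. All requirements thus hold with probability at least $e^{-O(w^2)}\ge T^{-C\kappa^2}$, for a constant $C$ independent of $\kappa$. These holding times then sum to at most $T/2$.

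By Step~2, $T^{-1-o(1)}\le p_{n^\star}\le1/T$. If $a\in\So$, then $W_m>T$ with probability at least $1/4$, and the chain is still at $m$ at time $T$. If $a\notin\So$, there is a value of $W_{n^\star}$ in $[1,T]$ for which the chain reaches $m$ exactly at time $T$. This value has probability at least $p_{n^\star}/4$. Combining Steps~3 to~5,
\[
\Prob_X^\circ\big(N_a(T)=m\text{ and all arms in $V$ are high}\big)\ge T^{-\ind\{a\notin\So\}-C\kappa^2-o(1)}.
\]

\textbf{6. Recommendation.} On this event, $\widehat\mu_a(T)=y+o(1)$ and $\widehat\mu_b(T)=\mu_b+o(1)$ for $b\in V$. If $a\in\So$, then $y=x\in\cD_a$, so $a$ is empirically dominated. If $a\notin\So$, then $y$ is interior to $\cU$, so no arm of $\So$ dominates $a$ empirically. In both cases the recommendation differs from $\So$. Therefore
\[
e_T^\circ\ge T^{-\gamma-\ind\{a\notin\So\}-C\kappa^2-o(1)}.
\]
When $C\kappa^2<1$, Lemma~\ref{lem:compare} and $\alpha\ge\gamma+2$ give the same bound for $e_T(\nu)$. Let $\kappa\downarrow0$ and $\gamma\downarrow\gamma_a$, and choose $a$ attaining $\beta^\star$.
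\end{proof}

\section{Theoretical Analysis: Gaussian Instances}\label{app:gauss}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
Here $2I_a(x)=\|x-\mu_a\|_a^2$. For $a\in\So$, the formula follows from $\mu_a\in\cU$ and the triangle inequality. For $a\notin\So$, substituting $y=(x+uz)/(1+u)$ gives
\[
2I_a(x)+2uI_a(z)=(1+u)\|y-\mu_a\|_a^2+(1+1/u)\|y-x\|_a^2.
\]
The infimum over $u>0$ is $(\|y-\mu_a\|_a+\|y-x\|_a)^2$.

Now take identity covariances and $\cD_a\ne\varnothing$. Since $\cU\cap\cD_a=\varnothing$, we have $\|y-x\|\ge r_a(x)$, so $\gamma_a\ge1$. The points $x=-s\one$ satisfy $r_a(x)\ge s-O(1)$, and letting $s\to\infty$ gives $\gamma_a\le d$.

If $|\So|\ge2$, pick $j\notin\So$. Every Pareto arm other than $j^\star$ has a nonempty hiding region. If $|\So|=1$, the hiding region of the Pareto arm is nonempty exactly when two other arms are comparable, while those of the suboptimal arms are always nonempty. The ranges for $\beta^\star$ follow.
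\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:worst}]
Theorem~\ref{thm:finite} gives both lower bounds on $\beta^\star$, since $k\le k_0$. For the converse, let $e_c$ be the coordinate vectors and fix a small $s>0$. Give arm $1$ the mean $2s\one$. For each $c\le k_0$, add two arms with means $\one-e_c$ and $(1+s)\one-e_c$. Place any remaining arms at $-\one$. Increase the coordinates of all means except $\mu_1$ by less than $s/2$ so that (R1) holds. With nondegenerate covariances, this instance is regular.

Arm $1$ is Pareto optimal, and $\cD_1$ contains $\{x<\one-e_c\}$ for every $c\le k_0$. A point outside $\cD_1$ thus has either a coordinate at least $1$ or its first $k_0$ coordinates nonnegative. Hence
\[
r_1(-k_0^{-1/2}\one)\ge1,\qquad r_1(-e_1)\ge1.
\]
With covariances $(1-s)\one\one^\top+s\,\mathrm{Id}$, the first inequality gives $\beta^\star\le(k_0^{-1/2}+2s)^2/(1-s)$. With identity covariances, the second gives $\beta^\star\le(1+2s\sqrt d)^2$. Let $s\downarrow0$.
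\end{proof}

\end{document}
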